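# Limits of localization for optimal expected-distance separating halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two populations in $\mathbb{R}^d$ may be separated by a halfspace minimising the expected distance of the misclassified points to its boundary. Under polyhedrality assumptions on the support of the feature vector $X$, some optimal boundary is known to pass through $d$ affinely independent points of that support. We study how much of this survives without polyhedrality. We treat the unconstrained problem with one common norm, for $d\ge 2$ and for $X$ with finite mean and not confined to a hyperplane.

Given the law of $X$, the labels $Y$ matter only through the prior $\tau=\mathbb{P}[Y=1]$ and the vector $m=\mathbb{E}[X\mathbf 1_{Y=1}]$. For almost every $\tau$, every norm and almost every attainable $m$, the optimal halfspace is unique and has the $d$-point property. No prior need be excluded if $X$ has compact support and a bounded density.

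Our main result is that exceptional priors do occur. For any compact set $T\subset(0,1)$ of measure zero, such as $T=\{1/2\}$, and any $\varepsilon>0$, we construct a compactly supported $X$ with the following property. For every $\tau\in T$, every norm, and all but a fraction $\varepsilon$ of the attainable $m$, the optimal halfspace is unique, has positive cost, and its boundary contains exactly one point of the support. This $X$ may be discrete, or a countable mixture of uniform distributions on cubes.

**Keywords.** Separating halfspace, discriminant analysis, zonoid region, surface area measure, halving lines.

## 1 Problem statement

In two-group discriminant analysis an object is described by a random pair $(X,Y)$, with features $X\in\mathbb{R}^d$ and class label $Y\in\{-1,1\}$. A linear rule is given by a pair $\sigma=(u,\beta)\in(\mathbb{R}^d\setminus\{0\})\times\mathbb{R}$, called a *halfspace*. Put
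$$\ell_\sigma(x)=\langle u,x\rangle-\beta,\qquad H(\sigma)=\{x:\ell_\sigma(x)=0\}.$$
The rule predicts the label $1$ where $\ell_\sigma>0$, and we say that such points lie *above* $\sigma$. Positive multiples of $\sigma$ are identified. Unless the context requires otherwise, $u$ has Euclidean length $\|u\|=1$ and is called the *direction* of $\sigma$.

Let $\nu$ be a norm, with dual $\nu^\circ$. A misclassified point is charged its $\nu$-distance to the boundary $H(\sigma)$, so the expected cost is
$$f(\sigma)=\frac{F(\sigma)}{\nu^\circ(u)},\qquad F(\sigma)=\mathbb{E}\big[(-Y\ell_\sigma(X))^+\big].\tag{1}$$
A minimiser of $f$ is an *optimal halfspace*. Up to orientation, this is the unconstrained single-norm model of Carrizosa and Plastria [2], with equal unit costs for the two classes. We work under the following assumptions.

**Assumption 1** $d\ge2$, $\mathbb{E}\|X\|<\infty$, and the support $S$ of $X$ lies in no hyperplane.

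**Assumption 2** The prior $\tau=\mathbb{P}[Y=1]$ satisfies $0<\tau<1$.

Call $\sigma$ *spanned* if $H(\sigma)$ contains $d$ affinely independent points of $S$. For finite $S$ the criterion (1) is due to Mangasarian [6], and a spanned optimal halfspace always exists [11]. Related results for finite data cover median hyperplanes [7] and concave costs [12].

For general distributions, the only localization results we know of are those of [2]. There a spanned optimal halfspace is obtained when the class supports are *quasipolytopal*, a condition satisfied by finite unions of polytopes. (We use the property as in the abstract of [2], and do not require the $d$ points to be extreme.) Example 14 of [2] shows that some hypothesis is needed. Both of its instances, however, are perfectly separable. It thus remains to be seen whether polyhedrality merely excludes borderline cases.

To decide this we fix the law of $X$ and vary the labels. These enter the problem only through $\tau$ and
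$$m=\mathbb{E}[X\mathbf 1_{Y=1}],$$
and for given $\tau$ the attainable $m$ fill a convex body $K_\tau$. Sets of labellings can therefore be measured by their volume in $K_\tau$. The separable labellings lie on its boundary.

Theorem 4 shows that, outside a null set of priors, the optimal halfspace is unique and spanned for almost every $m$, with no further condition on $S$. By Theorem 5 no prior is lost if $S$ is compact and $X$ has a bounded density.

Our main result, Theorem 9, shows how far this can be taken. On any prescribed compact null set of priors, a suitable $X$ makes the number of support points on the optimal boundary drop to one, for all but an arbitrarily small fraction of the $m$. This already happens for countably many atoms, or countably many cubes, whereas finitely many are covered by [2].

The construction borrows a device from the lower bounds for halving lines of Erdős, Lovász, Simmons and Straus [3], Tóth [15] and Nivasch [10]. Each point is replaced by a short arithmetic progression, and a new point is put in the middle of each halving edge. We use a weighted $d$-dimensional version. Instead of counting hyperplanes, we preserve the surface area they carry while keeping their limits away from the rest of the support.

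Section 2 expresses the cost in terms of $K_\tau$. Section 3 contains the positive results, and Section 4 the construction.

We write $\mathrm{vol}$ for Lebesgue measure in $\mathbb{R}^d$, $\mathcal H^k$ for Hausdorff measure, and $h_K$ for the support function of a convex body $K$. The closed Euclidean $\delta$-neighbourhood of a set $C$ is $[C]_\delta$. The Kantorovich distance $W(\mu,\mu')$ is the supremum of $\int g\,d\mu-\int g\,d\mu'$ over all 1-Lipschitz functions $g$.

## 2 Misclassification costs and zonoid regions

A labelling is described by the function $\varphi(x)=\mathbb{P}[Y=1\mid X=x]$. Hence the set of attainable $m$ is
$$K_\tau=\{\mathbb{E}[\varphi(X)X]:\ 0\le\varphi\le1,\ \mathbb{E}\varphi(X)=\tau\}.$$
This is $\tau$ times the zonoid trimmed region of Koshevoy and Mosler [5]. The set $K_\tau\times\{\tau\}$ is a section of the *lift zonoid*
$$Z=\{\mathbb{E}[\varphi(X)(X,1)]:0\le\varphi\le1\},$$
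a compact convex subset of $\mathbb{R}^{d+1}$. By Assumption 1, $Z$ has interior points, and so does $K_\tau$ for $0<\tau<1$. We write $K_\tau(\mu)$ when the law $\mu$ of $X$ varies.

Call $\sigma$ *balanced* if
$$\mathbb{P}[\ell_\sigma(X)>0]\le\tau\le\mathbb{P}[\ell_\sigma(X)\ge0].$$
This is the balancing property of [2], written for the pooled population. For each $u$, the balanced values of $\beta$ form a non-empty compact interval.

The next lemma is essentially known. See [5, 13] for formula (2), and [1] for the link between zonotopes and linear classifiers.

**Lemma 1** *For every $u\neq0$,*
$$h_{K_\tau}(u)=\min_\beta\ \big\{\mathbb{E}[(\langle u,X\rangle-\beta)^+]+\tau\beta\big\},\tag{2}$$
*and the minimisers are the balanced $\beta$. If $\sigma=(u,\beta)$ is balanced, the face of $K_\tau$ with outer normal $u$ is given by those $\varphi$ of mean $\tau$ which equal $1$ on $\{\ell_\sigma>0\}$ and $0$ on $\{\ell_\sigma<0\}$, almost surely.*

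*A halfspace is optimal iff it is balanced and its direction attains the minimum in*
$$\psi(m)=\min_{\|u\|=1}\frac{h_{K_\tau}(u)-\langle u,m\rangle}{\nu^\circ(u)}.\tag{3}$$
*The optimal cost is $\psi(m)$, which is positive iff $m$ is interior to $K_\tau$.*

**Proof.** For any $\beta$ and any $\varphi$ of mean $\tau$,
$$\langle u,\mathbb{E}[\varphi(X)X]\rangle=\mathbb{E}[\varphi(X)\ell_\sigma(X)]+\tau\beta\le\mathbb{E}[\ell_\sigma(X)^+]+\tau\beta .$$
Equality holds iff $\varphi$ has the stated form, and such a $\varphi$ exists iff $\sigma$ is balanced. This proves the first part. Since $(-t)^+=t^+-t$,
$$F(\sigma)=\mathbb{E}[\ell_\sigma(X)^+]+\tau\beta-\langle u,m\rangle,$$
and the second part follows. □

By (2), the Hausdorff distance $d_H$ satisfies
$$d_H\big(K_\tau(\mu),K_\tau(\mu')\big)\le W(\mu,\mu').\tag{4}$$

We recall the *surface area measure* of a convex body $K\subset\mathbb{R}^d$; see [14, Section 4.2]. For a Borel set $\omega$ of unit vectors, $\mathrm{area}(K,\omega)$ is the $\mathcal H^{d-1}$-measure of the set of boundary points having an outer normal in $\omega$. It is a finite Borel measure, weakly continuous in $K$. In particular, if $K_j\to K$ and $U$ is closed, then
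$$\limsup_j\ \mathrm{area}(K_j,U)\le\mathrm{area}(K,U).\tag{5}$$

This measure controls the optimal directions for all norms at once.

**Lemma 2** *Fix $\tau$ and $\nu$. There is a Borel set $K_\tau^*$ of full volume in the interior of $K_\tau$ such that, for $m\in K_\tau^*$, all optimal halfspaces have the same direction $u(m)$. For every Borel set $\omega$,*
$$\mathrm{vol}\{m\in K_\tau^*:u(m)\in\omega\}\le\mathrm{diam}(K_\tau)\ \mathrm{area}(K_\tau,\omega).\tag{6}$$

**Proof.** The function $\psi$ is concave. Let $K_\tau^*$ be the set of interior points at which it is differentiable. Every minimiser $u$ in (3) yields the supergradient $-u/\nu^\circ(u)$. So on $K_\tau^*$ the minimiser is unique, and therefore continuous in $m$.

Consider first a polytope $P$ in place of $K_\tau$, and an interior point $m$. The minimum in (3) is the radius $c$ of the largest $\nu$-ball in $P$ centred at $m$. It is thus attained at the unit normal $v$ of some facet $Q$. Fix $z_v$ with $\nu(z_v)=1$ and $\langle v,z_v\rangle=\nu^\circ(v)$. Then $m+cz_v\in Q$ and $c\,\nu^\circ(v)\le\mathrm{diam}(P)$. Hence $m$ belongs to the prism
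$$Q-[0,\mathrm{diam}(P)/\nu^\circ(v)]\,z_v,$$
whose volume is $\mathrm{diam}(P)\,\mathcal H^{d-1}(Q)$.

Now take polytopes $P_j\supset K_\tau$ converging to $K_\tau$. Let $\omega$ be compact, and let $U$ be a closed neighbourhood of it. For $m\in K^*_\tau$, the minimisers for $P_j$ converge to $u(m)$. So if $u(m)\in\omega$, then for all large $j$ the point $m$ lies in the prism of a facet of $P_j$ with normal in $U$. By Fatou's lemma and (5), the left side of (6) is at most $\mathrm{diam}(K_\tau)\,\mathrm{area}(K_\tau,U)$. Shrinking $U$ gives (6) for compact $\omega$, and inner regularity gives it in general. □

**Lemma 3** *If $S$ is compact and $m\in K_\tau^*$, then the optimal halfspace is unique and its boundary meets $S$.*

**Proof.** Suppose that $\sigma=(u,\beta)$ is optimal and $H(\sigma)$ misses $S$. Then $F$ is linear near $\sigma$. For a small $w\ne0$ orthogonal to $u$,
$$F(u+w,\beta)+F(u-w,\beta)=2\psi(m)\nu^\circ(u)\le\psi(m)\big(\nu^\circ(u+w)+\nu^\circ(u-w)\big).$$
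So one of $(u\pm w,\beta)$ is optimal, contradicting the uniqueness of the direction.

If two values of $\beta$ were balanced for $u(m)$, the open slab between the two boundaries would have probability zero. An intermediate value would then give an optimal boundary missing $S$. □

## 3 Localization for almost all labellings

### 3.1 Arbitrary distributions

**Theorem 4** *Let $X$ satisfy Assumption 1. There is a Lebesgue null set $N\subset(0,1)$, depending only on the law of $X$, with the following property. For every $\tau\in(0,1)\setminus N$, every norm, and almost every $m\in K_\tau$, the optimal halfspace is unique and spanned.*

**Proof.** Let $X_1,\dots,X_d$ be independent copies of $X$. Let $D$ be the $d$-dimensional volume of the parallelepiped generated by the vectors $(X_i,1)$. When $D>0$, let $\pm\mathbf n$ be its unit normals in $\mathbb{R}^{d+1}$. The classical formula for the surface area measure of a zonoid [14, Section 5.3] reads
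$$\int g\ d\,\mathrm{area}(Z,\cdot)=\frac1{d!}\,\mathbb{E}\big[D\,(g(\mathbf n)+g(-\mathbf n))\big]$$
for continuous $g$. (For finitely valued $X$, it expresses the dissection of the facets of a zonotope into parallelepipeds. Both sides are continuous under $L^1$-convergence of $X$.)

Let $\Omega$ be the set of unit vectors proportional to some $(u,-\beta)$ with $(u,\beta)$ spanned. It is a countable union of compact sets, as is the set of affinely independent $d$-tuples in $S$. By the formula, $\mathrm{area}(Z,\cdot)$ is carried by $\Omega$. Hence the set $B$ of boundary points of $Z$ having an outer normal outside $\Omega$ satisfies $\mathcal H^d(B)=0$.

Almost all parallel hyperplane sections of an $\mathcal H^d$-null set are $\mathcal H^{d-1}$-null [4, 2.10.25]. So there is a null set $N$ such that
$$\mathcal H^{d-1}\big(B\cap(\mathbb{R}^d\times\{\tau\})\big)=0\qquad\text{for }\tau\notin N.\tag{7}$$

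Fix $\tau\notin N$. Let $\beta(u)$ be the midpoint of the interval of balanced values. This is a Borel function, since the endpoints are semicontinuous in $u$. Define the Borel set
$$\omega_\tau=\{u:\ (u,\beta(u))\text{ is not spanned}\}.$$
If $z$ lies in the face of $K_\tau$ with normal $u$, then by (2), with $\beta=\beta(u)$,
$$\langle u,z\rangle-\beta\tau=\mathbb{E}[(\langle u,X\rangle-\beta)^+]=h_Z(u,-\beta).$$
For $u\in\omega_\tau$ this shows that $(z,\tau)\in B$. By (7), $\mathrm{area}(K_\tau,\omega_\tau)=0$.

Lemma 2 now gives $u(m)\notin\omega_\tau$ for almost every $m$, whatever the norm. For such a direction the balanced value is unique, since otherwise the boundary at the midpoint would miss $S$. Lemma 1 concludes the proof. □

### 3.2 Bounded densities

**Theorem 5** *Let $d\geq 2$, and let $X$ have compact support and a bounded density.*

1. *For the Euclidean norm, every optimal halfspace of positive cost is spanned.*
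2. *Theorem 4 holds with $N=\emptyset$.*

**Proof.** For part 1, let $\sigma=(u,\beta)$ be optimal with cost $c>0$, and suppose that it is not spanned. Then there is $\sigma_1=(v,\alpha)$, with $v$ a unit vector orthogonal to $u$, such that $\ell_{\sigma_1}$ vanishes on $S\cap H(\sigma)$. By optimality, for $t>0$,
$$2c\big(\sqrt{1+t^2}-1\big)\le F(\sigma+t\sigma_1)+F(\sigma-t\sigma_1)-2F(\sigma)=\mathbb{E}\big[(t|\ell_{\sigma_1}(X)|-|\ell_\sigma(X)|)^+\big].$$
On $S$, the integrand vanishes outside a slab of width $O(t)$ around $H(\sigma)$, and this slab has probability $O(t)$. By compactness, $|\ell_{\sigma_1}|$ tends to $0$ uniformly on the part of $S$ in the slab. The right side is therefore $o(t^2)$, a contradiction.

For part 2 we use McMullen's theorem [8]: $\mathcal H^{d-1}$-almost every boundary point of a convex body belongs to a Euclidean ball contained in the body. Let $z$ be such a point of $K_\tau$, let $u$ be an outer normal at $z$, and let $m$ be the centre of the ball. For the Euclidean norm, $u$ attains the minimum in (3), and this minimum is positive. By Lemma 1 and part 1, $u\notin\omega_\tau$. Hence $\mathrm{area}(K_\tau,\omega_\tau)=0$ for every $\tau$, and we finish as in Theorem 4. □

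## 4 Exceptional priors

In view of Lemma 2, we look for a law under which most of the surface of $K_\tau$ comes from boundaries meeting $S$ only once. We start from a finite distribution, for which each facet corresponds to a simplex of $d$ atoms. We then subdivide these simplices repeatedly, losing almost no facet area.

### 4.1 Simple halfspaces

**Definition 6** Let $\mu$ be a compactly supported probability measure. A halfspace $\sigma$ is *simple* if $H(\sigma)$ meets the support of $\mu$ in exactly $d$ points, which are affinely independent and isolated in the support. These points are its *vertices*, and their convex hull is its simplex $\Delta_\sigma$.

A *configuration* is a pair $(\mu,\mathcal G)$, where $\mathcal G$ is a finite family of simple halfspaces with pairwise distinct boundaries. Its *passive part* is the restriction of $\mu$ to the complement of the set of all their vertices.

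Let $\sigma=(u,\beta)$ be simple, with vertices $x_1,\dots,x_d$ of masses $w=(w_1,\dots,w_d)$, and let $q$ be the mass above $\sigma$. If $\sigma$ is balanced, then by Lemma 1 the face of $K_\tau(\mu)$ with normal $u$ is a translate of
$$\Big\{\sum_j\lambda_jx_j:\ 0\le\lambda_j\le w_j,\ \sum_j\lambda_j=\tau-q\Big\};$$
compare [9]. Write $|\Delta|$ for $\mathcal H^{d-1}(\Delta)$. Eliminating any one $\lambda_i$, we find that this set has $\mathcal H^{d-1}$-measure
$$a_\sigma(\tau)=(d-1)!\ |\Delta_\sigma|\ V(w,\tau-q),\tag{8}$$
where $V(w,s)$ is the $(d-1)$-dimensional volume of
$$\Big\{(\lambda_j)_{j\ne i}\in\prod_{j\ne i}[0,w_j]:\ 0\le s-\sum_{j\ne i}\lambda_j\le w_i\Big\}.$$

The function $V(w,\cdot)$ is the convolution of the indicators of the intervals $[0,w_j]$, so it does not depend on $i$. Moreover, $V$ is continuous, it is positive iff $0<s<\sum_jw_j$, and
$$V(w,s)=\prod_{j\ne i}w_j\qquad\text{if}\quad\sum_{j\ne i}w_j\le s\le w_i.\tag{9}$$
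Thus, if $a_\sigma(\tau)>0$, then $\beta$ is the only balanced value for $u$, and $K_\tau(\mu)$ has a face of measure $a_\sigma(\tau)$ with normal $u$. Finally, the symmetry $V(w,s)=V(w,\sum_j w_j-s)$ gives
$$a_{-\sigma}(\tau)=a_\sigma(1-\tau).\tag{10}$$

### 4.2 Refinement

Let $\Delta$ be a $(d-1)$-simplex with ordered vertices. Its *piece* $\Delta^i$ is obtained by replacing the $i$-th vertex by the barycentre. Iterating gives the $d^r$ *pieces of order $r$*, denoted $\Delta^\alpha$ for $\alpha\in\{1,\dots,d\}^r$. They tile $\Delta$ and have equal measure.

**Lemma 7** *Let $Q\subset\Delta$ be closed with $|Q|=0$, and let $\delta>0$. The proportion of pieces of order $r$ which miss $Q$ and have diameter less than $\delta$ tends to $1$ as $r\to\infty$.*

**Proof.** Apply the replacements $1,2,\dots,d$ in turn to a simplex $\Delta'$ with barycentre $b$. All the resulting vertices lie in $\frac1db+(1-\frac1d)\Delta'$, so the diameter is multiplied by at most $1-1/d$.

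The pieces containing a uniformly random point of $\Delta$ are described by a sequence of independent uniform letters. Almost surely this sequence contains the block $1,2,\dots,d$ infinitely often, and the point lies outside $Q$. So almost surely its pieces eventually have both properties. □

The next lemma is the core of the construction. Distances between halfspaces are Euclidean distances between the pairs $(u,\beta)$ with $\|u\|=1$.

**Lemma 8** *Let $T\subset(0,1)$ be a compact null set with $T=1-T$. Let $(\mu,\mathcal G)$ be a configuration, $r\ge1$ and $\delta>0$. There is a configuration $(\mu',\mathcal G')$, with $\mathcal G'$ divided into disjoint classes $\mathcal G'(\sigma,\alpha)$ for $\sigma\in\mathcal G$ and $\alpha\in\{1,\dots,d\}^r$, such that:*

1. *$W(\mu,\mu')<\delta$. The measure $\mu'$ consists of the old passive part multiplied by a factor $c\in(1-\delta,1]$, together with finitely many atoms within distance $\delta$ of $\bigcup_\sigma\Delta_\sigma$. No new vertex lies in the support of the old passive part.*
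2. *Each $\sigma'\in\mathcal G'(\sigma,\alpha)$ is within $\delta$ of $\sigma$, and its vertices are within $\delta$ of the corresponding vertices of $\Delta_\sigma^\alpha$.*
3. *For all $\sigma$, $\alpha$ and all $\tau\in T$,*
$$\sum_{\sigma'\in\mathcal G'(\sigma,\alpha)}a_{\sigma'}(\tau)\ \ge\ d^{-r}a_\sigma(\tau)-\delta .$$

**Proof.** It suffices to treat $r=1$. Indeed, we may apply that case $r$ times, each time with a tolerance smaller than $\delta/r$ divided by the current number of halfspaces. Passing to pieces does not increase the largest distance between corresponding vertices, so the errors add up to less than $\delta$.

For $r=1$ we choose three small parameters $L,\zeta,\eta$, in this order.

*Step 1: general position.* Let $b_\sigma$ be the barycentre of $\Delta_\sigma$. We may move the vertices slightly, letting each boundary follow its own vertices. The halfspaces remain simple, and the functions $a_\sigma$ change uniformly little.

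For $\sigma\ne\tilde\sigma$, the condition $b_\sigma\in H(\tilde\sigma)$ is a polynomial equation in the vertices. It is not an identity, because $\sigma$ has a vertex which is not a vertex of $\tilde\sigma$. We may thus assume that $b_\sigma\notin H(\tilde\sigma)$ whenever $\sigma\ne\tilde\sigma$.

Fix a unit vector $e$ parallel to none of the boundaries. By (10) and $T=1-T$, the statement is unaffected if we reverse a halfspace together with the members of its classes. So we may assume that $\langle u,e\rangle>0$ for every $(u,\beta)\in\mathcal G$.

*Step 2: mass at the barycentres.* Cover $T$ by the interiors of disjoint closed intervals $I_1<\dots<I_J$. Let $L_k$ be their lengths and $L=\sum_k L_k$. Since $T$ is compact and null, $L$ can be as small as we wish. Put
$$\theta=L\,\#\mathcal G,\qquad\bar\mu=(1-\theta)\mu+L\sum_{\sigma\in\mathcal G}\mathrm{Dirac}(b_\sigma).$$
For $\sigma\in\mathcal G$, with $w$ and $q$ as in (8), let $\bar w=(1-\theta)w$ and let $\bar q$ be the $\bar\mu$-mass above $\sigma$. Then $|\bar q-q|\le\theta$. Define
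$$s_{\sigma,k}=\min I_k-\sum_{l<k}L_l-\bar q.\tag{11}$$
These numbers increase strictly with $k$. For $\tau\in I_k$ we have $|s_{\sigma,k}-(\tau-q)|\le L+\theta$. By uniform continuity of $V$ on bounded sets, for small $L$,
$$(d-1)!\,|\Delta_\sigma|\,V(\bar w,s_{\sigma,k})\ge a_\sigma(\tau)-\delta/2\qquad\text{for all }\sigma,\ k\text{ and }\tau\in I_k.\tag{12}$$

*Step 3: splitting the atoms.* Let $\Gamma$ be a translate of the grid $\zeta\mathbb{Z}$, chosen so that no $s_{\sigma,k}$ is a sum of $d$ elements of $\Gamma$. We obtain $\mu'$ from $\bar\mu$ by two replacements.

- Each vertex $x$ is replaced by the *cluster* of points $x-\eta\lambda e$, for $\lambda\in\Gamma$ with $0<\lambda<\bar\mu(\{x\})$. These points share its mass equally.
- Each $b_\sigma$ is replaced by the *pivots* $b_\sigma-\eta\,(s_{\sigma,k}/d)\,e$, for $k=1,\dots,J$. The $k$-th pivot has mass $L_k$.

As $\zeta\to0$, each atom of a cluster has mass $\zeta(1+O(\zeta))$. The atoms with parameter less than $\lambda$ have total mass $\lambda+O(\zeta)$, uniformly for $0<\lambda<\bar\mu(\{x\})$.

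*Step 4: the new halfspaces.* Fix $\sigma$, with vertices $x_1,\dots,x_d$, and fix indices $i$ and $k$. Let $\Lambda$ be the finite set of all $\lambda\in\prod_j(0,\bar w_j)$ such that
$$\sum_j\lambda_j=s_{\sigma,k},\qquad\lambda_j\in\Gamma\ \text{ for }j\ne i.$$
Counting grid points in the polytope which defines $V$ gives
$$\zeta^{d-1}\,\#\Lambda\to V(\bar w,s_{\sigma,k})\qquad\text{as }\zeta\to0.\tag{13}$$

For $\lambda\in\Lambda$, let $\sigma'$ be the halfspace whose boundary passes through the $d$ points $x_j-\eta\lambda_je$, oriented so that $\sigma'\to\sigma$ as $\eta\to0$. For small $\eta$, its direction has positive inner product with $e$, and the support of $\mu'$ is placed as follows.

- The old passive part, the clusters of the other vertices and the pivots of the other halfspaces miss $H(\sigma')$. They put mass exactly $\bar q$ above $\sigma'$. Here we use Step 1.
- In the cluster of $x_j$, the atoms above $\sigma'$ are those with parameter less than $\lambda_j$. For $j\ne i$, exactly one atom of this cluster lies on $H(\sigma')$. For $j=i$ none does, since $\lambda_i\notin\Gamma$.
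- The barycentre of the $d$ defining points is the $k$-th pivot of $\sigma$, which therefore lies on $H(\sigma')$. The pivots with $l<k$ lie strictly above, and those with $l>k$ strictly below.

So $H(\sigma')$ meets the support in $d-1$ cluster atoms and one pivot, which we list in position $i$. As $\eta\to0$ these points tend to the vertices of $\Delta_\sigma^i$. Hence $\sigma'$ is simple for small $\eta$, and $|\Delta_{\sigma'}|\to|\Delta_\sigma|/d$.

Let $\mathcal G'(\sigma,i)$ consist of all these $\sigma'$, over all $k$ and $\lambda$. Their vertices determine $\sigma,i,k,\lambda$, so all the new boundaries are distinct. Parts 1 and 2 hold, with $c=1-\theta$, once $L$ and $\eta$ are small.

*Step 5: the areas.* By (11), the mass above $\sigma'$ is
$$q'=\bar q+s_{\sigma,k}+\sum_{l<k}L_l+O(\zeta)=\min I_k+O(\zeta).$$
The set $T\cap I_k$ is a compact subset of the interior of $I_k$. Hence, for small $\zeta$ and all $\tau\in T\cap I_k$, the number $\tau-q'$ exceeds the total mass of the $d-1$ cluster atoms and is less than the mass $L_k$ of the pivot. By (8) and (9),
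$$a_{\sigma'}(\tau)=(d-1)!\,|\Delta_{\sigma'}|\,\zeta^{d-1}(1+O(\zeta)).$$
Sum this over $\lambda\in\Lambda$, and take first $\zeta$ and then $\eta$ small. By (13), the sum is within $\delta/2$ of
$$\frac1d\,(d-1)!\,|\Delta_\sigma|\,V(\bar w,s_{\sigma,k}).$$
There are finitely many triples $(\sigma,i,k)$, so one choice of $\zeta$ and $\eta$ serves them all. Together with (12), this proves part 3. □

### 4.3 One-point contact

Shrinking the simplices is not yet enough, because the pivots created in one simplex could accumulate on a boundary belonging to another. We prevent this by discarding a few pieces at each stage.

**Theorem 9** *Let $d\ge2$, let $T\subset(0,1)$ be a compact set of Lebesgue measure zero, and let $\varepsilon>0$. There is a random vector $X$ in $\mathbb{R}^d$, with compact support $S$ and satisfying Assumption 1, with the following property.*

*For every $\tau\in T$, every norm, and all $m\in K_\tau$ outside a set of volume at most $\varepsilon\,\mathrm{vol}(K_\tau)$, the optimal halfspace is unique, has positive cost, and its boundary contains exactly one point of $S$.*

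*The law of $X$ can be taken discrete, or a countable mixture of uniform distributions on cubes. In either case it can be taken arbitrarily close, in the distance $W$, to any given law with finite mean.*

**Proof.** We may assume that $T\neq\emptyset$ and $T=1-T$. We construct configurations $(\mu_n,\mathcal G_n)$ and positive numbers $\gamma_n$, for $n\ge0$. Write
$$A_n(\tau)=\sum_{\sigma\in\mathcal G_n}\big(a_\sigma(\tau)+a_\sigma(1-\tau)\big),\qquad C_n=\operatorname{supp}\mu_n\cup\bigcup_{\sigma\in\mathcal G_n}\Delta_\sigma .$$
By (10), $A_n(\tau)$ is the total measure of the faces of $K_\tau(\mu_n)$ given by $\pm\mathcal G_n$.

*Step 1: the start.* Let $\mu_0$ be any finitely supported law with at least $d+1$ atoms, every $d+1$ of them affinely independent. Such laws are dense for $W$. Let $\mathcal G_0$ contain one halfspace for each hyperplane through $d$ atoms. By Lemma 1, every facet of the polytope $K_\tau(\mu_0)$ comes from $\pm\mathcal G_0$, so its surface area is $A_0(\tau)$.

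Choose $R$ such that $C_0$ lies in the ball of radius $R-1$ about the origin. Put
$$v=\min_{\tau\in T}\mathrm{vol}\,K_\tau(\mu_0)>0,\qquad\kappa=\frac{\varepsilon v}{8R}.$$
Volume and surface area are uniformly continuous on the compact convex subsets of a ball. By (4), for any sufficiently small $\gamma_0\in(0,1)$, the bound $W(\mu,\mu_0)\le\gamma_0$ implies, for all $\tau\in T$,
$$\mathrm{vol}\,K_\tau(\mu)\ge v/2,\qquad\mathcal H^{d-1}(\partial K_\tau(\mu))\le A_0(\tau)+\kappa,\qquad\mathrm{diam}\,K_\tau(\mu)\le2R.\tag{14}$$

*Step 2: from $n$ to $n+1$.* For $\sigma\in\mathcal G_n$, call a piece of $\Delta_\sigma$ *admissible* if it has diameter less than $2^{-n}$, contains no vertex of $\sigma$, and misses the boundaries of all other members of $\mathcal G_n$. By Lemma 7, we can choose $r$ so that in each $\Delta_\sigma$ the proportion of inadmissible pieces of order $r$ is at most some $p$ with $p\max_TA_n\le2^{-n-2}\kappa$.

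Let $\rho>0$ be such that every admissible piece of order $r$ is at distance at least $\rho$ from $\operatorname{supp}\mu_n$ and from those other boundaries. Put
$$\delta_n=2^{-n-2}\min\Big\{\gamma_0,\dots,\gamma_n,\ \frac{\rho}{R+2},\ \frac{\kappa}{2d^r(1+\#\mathcal G_n)}\Big\}.\tag{15}$$

Apply Lemma 8 with $r$ and $\delta_n$, and let $c_n$ be the factor in its part 1. Let $\mathcal G_{n+1}$ be the union of the classes $\mathcal G'(\sigma,\alpha)$ for which $\Delta^\alpha_\sigma$ is admissible. We call $\sigma$ the *parent* of the members of these classes.

In the discrete version, let $\mu_{n+1}=\mu'$. In the cube version, spread each atom of $\mu'$ which is not a vertex of $\mathcal G_{n+1}$ uniformly over a cube centred at it. We take these cubes of diameter less than $\delta_n$, and so small that they miss all boundaries of $\mathcal G_{n+1}$. The members of $\mathcal G_{n+1}$ then remain simple and keep their functions (8).

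In both versions,
$$W(\mu_n,\mu_{n+1})\le2\delta_n,\qquad C_{n+1}\subset[C_n]_{2\delta_n}.\tag{16}$$
By (15), $C_{n+1}$ therefore stays in the ball of radius $R$. For $\tau\in T$, part 3 of Lemma 8 gives
$$A_{n+1}(\tau)\ge(1-p)A_n(\tau)-2d^r\,\#\mathcal G_n\,\delta_n\ge A_n(\tau)-2^{-n-1}\kappa.\tag{17}$$

The vertices of $\mathcal G_{n+1}$ are at distance at least $\rho/2$ from $\operatorname{supp}\mu_n$. The distance to that support is a 1-Lipschitz function, so its integral under $\mu'$ is less than $\delta_n$. Hence
$$\text{the vertices of }\mathcal G_{n+1}\text{ have total mass at most }2\delta_n/\rho\le2^{-n}.\tag{18}$$

It remains to choose $\gamma_{n+1}$. Let $\sigma'\in\mathcal G_{n+1}$ have parent $\sigma$. We claim that
$$H(\sigma')\cap C_{n+1}\subset[\Delta_\sigma]_{\delta_n}.$$
Indeed, $H(\sigma')$ meets $\operatorname{supp}\mu_{n+1}$ only in its own vertices, and every simplex with parent $\sigma$ lies in $[\Delta_\sigma]_{\delta_n}$. If $x$ belongs to a simplex with another parent, then $|\ell_\sigma(x)|\ge\rho-\delta_n$ by admissibility. Since $|\ell_{\sigma'}(x)-\ell_\sigma(x)|\le(R+1)\delta_n$, it follows from (15) that $\ell_{\sigma'}(x)\ne0$. This proves the claim.

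By the claim and compactness, there is $\gamma_{n+1}>0$ such that, for every $\sigma'\in\mathcal G_{n+1}$ with parent $\sigma$,
$$H(\sigma'')\cap[C_{n+1}]_{\gamma_{n+1}}\subset[\Delta_\sigma]_{2\delta_n}\quad\text{whenever }\sigma''\text{ is within }\gamma_{n+1}\text{ of }\sigma'.\tag{19}$$

*Step 3: the limit law.* By (15), $\sum_{j\ge n}2\delta_j\le\gamma_n$ for all $n$. By (16), the $\mu_n$ thus converge for $W$ to a law $\mu$, which we take as the law of $X$. Its support is compact and satisfies
$$S\subset[C_n]_{\gamma_n}\qquad\text{for all }n.\tag{20}$$
Also $W(\mu,\mu_0)\le\gamma_0$, so (14) holds. In particular $K_\tau(\mu)$ has interior points, so $S$ lies in no hyperplane.

Let $\pi_n$ be the passive part of $(\mu_n,\mathcal G_n)$. It is a finite positive combination of atoms, or of uniform distributions on cubes, according to the version. It is also true that $\pi_{n+1}$ arises from $c_n\pi_n$ by adding further terms of the same kind.

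The measures $(\prod_{j\ge n}c_j)\,\pi_n$ therefore increase with $n$. Each is dominated by all later $\mu_j$, and hence by $\mu$. By (18) and $c_j>1-\delta_j$, their total masses tend to $1$. So $\mu$ is their increasing limit, and it has the announced form.

*Step 4: the limit halfspaces.* Fix $\tau\in T$. Let $\mathcal B_n$ be the set of $\sigma\in\pm\mathcal G_n$ with $a_\sigma(\tau)>0$. These halfspaces all lie in the compact set given by $\|u\|=1$ and $|\beta|\le R$. Let $\mathcal B$ be the set of limits of convergent sequences $\sigma_j\in\mathcal B_{n_j}$ with $n_j\to\infty$. Then $\mathcal B$ is compact, and so is the set $E$ of its directions.

Every $\sigma^*\in\mathcal B$ is balanced for $\mu$. Indeed, $\sigma_j$ attains the minimum in (2) for $\mu_{n_j}$, and this equality passes to the limit by (4).

Moreover, $H(\sigma^*)$ contains at most one point of $S$. To see this, fix $n\ge1$. Each member of $\mathcal G_j$ with $j>n$ is within $\gamma_{n+1}$ of its ancestor in $\mathcal G_{n+1}$. Hence $\sigma^*$ or $-\sigma^*$ is within $\gamma_{n+1}$ of a member of $\mathcal G_{n+1}$. By (19) and (20),
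$$H(\sigma^*)\cap S\subset[\Delta_\sigma]_{2\delta_n}\qquad\text{for some }\sigma\in\mathcal G_n .$$
The set on the right has diameter at most $2^{-n+1}+2\delta_{n-1}+4\delta_n$, which tends to $0$.

*Step 5: conclusion.* Let $U$ be a closed neighbourhood of $E$. For large $n$ it contains the directions of all members of $\mathcal B_n$. These directions are pairwise distinct, since each has only one balanced value. By (17),
$$\mathrm{area}(K_\tau(\mu_n),U)\ge A_n(\tau)\ge A_0(\tau)-\kappa .$$
Using (5) and shrinking $U$, we get $\mathrm{area}(K_\tau(\mu),E)\ge A_0(\tau)-\kappa$. By (14), the complement of $E$ has surface area measure at most $2\kappa$.

Now take any norm. By Lemma 2 and (14),
$$\mathrm{vol}\{m\in K_\tau^*:u(m)\notin E\}\le4R\kappa=\varepsilon v/2\le\varepsilon\,\mathrm{vol}(K_\tau).$$
Let $m\in K_\tau^*$ with $u(m)\in E$. Some $\sigma^*\in\mathcal B$ has direction $u(m)$. By Lemma 1 it is optimal, with positive cost. By Lemma 3 it is the only optimal halfspace, and its boundary meets $S$. By Step 4 it does so in exactly one point. □

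Theorems 4 and 9 together determine the compact sets of priors that can be exceptional.

**Corollary 10** *For $d\ge2$ and a compact set $T\subset(0,1)$, the following are equivalent.*

1. *$T$ has Lebesgue measure zero.*
2. *There are a norm and an $X$ satisfying Assumption 1 such that, for each $\tau\in T$, no optimal halfspace is spanned for a set of $m\in K_\tau$ of positive volume.* □

**Remark 11** For two different gauges, [2] obtains $d-1$ points under polyhedrality. A common norm is a special case of that model, so for $d\ge3$ Theorem 9 also defeats this weaker conclusion. By Theorem 5, the density in the cube version is necessarily unbounded. Hence boundedness cannot be dropped from that theorem. □

**Remark 12** We have not decided whether Theorem 9 can hold with $\varepsilon=0$, nor whether Corollary 10 extends to sets that are not compact. Theorem 4 has been proved only for a common norm and without classification constraints. □

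## References

[1] Bern, M., and Eppstein, D., Optimization over zonotopes and training support vector machines, in *Algorithms and Data Structures (WADS 2001)*, Lecture Notes in Computer Science, Vol. 2125, pp. 111–121, 2001.

[2] Carrizosa, E., and Plastria, F., Optimal expected-distance separating halfspace, *Mathematics of Operations Research*, Vol. 33, pp. 662–677, 2008. Our references are to the preprint of 15 March 2004.

[3] Erdős, P., Lovász, L., Simmons, A., and Straus, E.G., Dissection graphs of planar point sets, in *A Survey of Combinatorial Theory*, North-Holland, pp. 139–149, 1973.

[4] Federer, H., *Geometric Measure Theory*, Springer, New York, 1969.

[5] Koshevoy, G., and Mosler, K., Zonoid trimming for multivariate distributions, *Annals of Statistics*, Vol. 25, pp. 1998–2017, 1997.

[6] Mangasarian, O.L., Arbitrary-norm separating plane, *Operations Research Letters*, Vol. 24, pp. 15–23, 1999.

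[7] Martini, H., and Schöbel, A., Median hyperplanes in normed spaces – a survey, *Discrete Applied Mathematics*, Vol. 89, pp. 181–195, 1998.

[8] McMullen, P., On the inner parallel body of a convex body, *Israel Journal of Mathematics*, Vol. 19, pp. 217–219, 1974.

[9] Mosler, K., Lange, T., and Bazovkin, P., Computing zonoid trimmed regions of dimension $d>2$, *Computational Statistics and Data Analysis*, Vol. 53, pp. 2500–2510, 2009.

[10] Nivasch, G., An improved, simple construction of many halving edges, *Contemporary Mathematics*, Vol. 453, pp. 299–305, 2008.

[11] Plastria, F., and Carrizosa, E., Optimal distance separating halfspace, Report BEIF/124, Vrije Universiteit Brussel, 2002.

[12] Plastria, F., and Carrizosa, E., Linear separation and approximation by minimizing the sum of concave functions of distances, *4OR*, Vol. 12, pp. 77–85, 2014.

[13] Rockafellar, R.T., and Uryasev, S., Conditional value-at-risk for general loss distributions, *Journal of Banking and Finance*, Vol. 26, pp. 1443–1471, 2002.

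[14] Schneider, R., *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press, 2014.

[15] Tóth, G., Point sets with many $k$-sets, *Discrete and Computational Geometry*, Vol. 26, pp. 187–194, 2001.
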